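# How Many Landmarks Does the Density-Weighted Nyström Method Need? Sharp Thresholds for Gaussian Data from Sphere Packing

Claude

*Autonomous unpublished manuscript*

The density-weighted Nyström method approximates the eigensystem of a kernel by giving each of $m$ landmarks a weight proportional to the data density at that point. We determine how far it can be improved in the example that motivated it, a gaussian kernel with an isotropic gaussian density, in every fixed dimension $d$. As the number $r$ of wanted eigenpairs grows, the ratio $m/r$ has a sharp threshold. Above it, suitable landmarks give errors at most $\exp(-cr^{1/d})$. Below it, the error stays bounded away from zero wherever the landmarks are placed. The threshold grows exponentially with $d$. It equals $4/\pi$, $26880/\pi^4$, and $24!/(12!\,\pi^{12})$ in dimensions 1, 8, and 24, where the uniform grid, the $E_8$ lattice, and the Leech lattice are asymptotically optimal. We also find the threshold for arbitrary positive weights, when the eigenvectors must be accurate at the landmarks as well. It is smaller by a factor of at least $d!/\Gamma(d/2+1)^2$, and in those three dimensions it is the reciprocal of the optimal sphere packing density.

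## 1 Introduction

Kernel principal component analysis and related embedding methods depend on the leading solutions of

$$\int p(y)k(x,y)\phi(y)\,dy=\lambda\phi(x),\tag{1.1}$$

where $k$ is a kernel and $p$ is the density of the data. The Nyström method replaces the integral by an average over $m$ landmarks (Williams & Seeger, 2001). Since the resulting eigenproblem costs $O(m^3)$ time, one wants as few landmarks per computed eigenpair as possible.

Zhang and Kwok (2009) proposed to weight each landmark $z_i$ in proportion to $p(z_i)$. Their opening example has a gaussian density and a gaussian kernel on the line. There, 13 equally spaced weighted landmarks outperform 500 random unweighted ones. Could other landmarks do better with the same weights? How much could other weights gain? And what happens in higher dimensions?

Later work supplies many ways of choosing landmarks and weights. These include leverage-score sampling (Bach, 2017), spectral sparsification (Batson, Spielman, & Srivastava, 2012), and minimization of a squared-kernel discrepancy (Gauthier & Suykens, 2018). Sparsification keeps $r$ eigenfunctions orthonormal to accuracy $\delta$ with $O(r/\delta^2)$ landmarks. Exact orthonormality in the gaussian example is possible with about $2^dr$ landmarks (Tchakaloff, 1957). These are upper bounds. For this eigenproblem we know of no earlier result that determines the necessary ratio $m/r$, apart from the classical case of free weights on the line.

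We answer the three questions for the gaussian example, with the dimension and both bandwidths fixed and $r\to\infty$. Table 1 lists the thresholds in the dimensions where they can be evaluated. On the line, no choice of landmarks with density weights asymptotically beats a suitably spaced uniform grid, and other weights gain exactly a factor $4/\pi$. In dimension 8, other weights gain a factor of 70. In general they gain at least

$$\beta_d=\frac{d!}{\Gamma(d/2+1)^2}\sim 2^d\sqrt{\frac{2}{\pi d}}.$$

**Table 1: Landmarks per eigenpair needed for vanishing error.**

| $d$ | Density weights (theorem 1) | Positive weights (theorem 2) | Lattice |
|---|---|---|---|
| 1 | $4/\pi\approx1.27$ | $1$ | $\mathbb Z$ |
| 2* | $4\sqrt3/\pi\approx2.21$ | $2\sqrt3/\pi\approx1.10$ | hexagonal |
| 8 | $26880/\pi^4\approx276$ | $384/\pi^4\approx3.94$ | $E_8$ |
| 24 | $24!/(12!\,\pi^{12})\approx1.40\times10^9$ | $12!/\pi^{12}\approx518$ | Leech |

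\*This row relies on a recent preprint (OpenAI, 2026). Nothing else in the letter does.

Sphere packing has long been used to choose among *lattices* for sampling (Petersen & Middleton, 1962) and for pseudospectral grids (Bisseling & Kosloff, 1988). Our lower bounds cover all landmark sets. The closest recent works are Cohen, Cohn, and Viazovska (2026), on point configurations with the widest spectral gap, and Huang (2026), on local limits of polynomial spaces. Section 6 explains what we share with them.

Section 2 fixes the setting, and section 3 states the thresholds. Sections 4 and 5 give the constructions and the lower bounds. Section 6 discusses related methods, and section 7 concludes. The propositions are proved in the appendixes.

## 2 The Weighted Nyström Method

Fix $a,b>0$, and on $\mathbb R^d$ let

$$p(x)=(2a/\pi)^{d/2}e^{-2a|x|^2},\qquad k(x,y)=e^{-b|x-y|^2}.$$

A dilation changes none of the errors below, so we assume $\sqrt{a^2+2ab}=1/2$. Let $\psi_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite functions. They satisfy $|\psi_\alpha|\le1$. Mehler's formula gives

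$$\sqrt{p(x)}\,k(x,y)\sqrt{p(y)}=\sum_\alpha\mu_{|\alpha|}\psi_\alpha(x)\psi_\alpha(y),\qquad \mu_\ell=\mu_0B^\ell,\tag{2.1}$$

with $\mu_0>0$ and $0<B<1$ (Rasmussen & Williams, 2006, section 4.3). The eigenfunctions of equation 1.1 are therefore $\psi_\alpha/\sqrt p$. We want those with $|\alpha|\le N$. Their number is

$$r=\binom{N+d}{d}\sim N^d/d!,$$

and we list their eigenvalues as $\lambda_1\ge\dots\ge\lambda_r$.

A *rule* consists of landmarks $z_1,\dots,z_m\in\mathbb R^d$, with repetitions allowed and counted, and weights $w_i>0$. It is *density-weighted* if $w_i=p(z_i)/\sum_l p(z_l)$, as in section 3 of Zhang and Kwok (2009). Its approximate eigenpairs, in order of decreasing eigenvalue, satisfy

$$\sum_iw_ik(x,z_i)\tilde\phi_j(z_i)=\tilde\lambda_j\tilde\phi_j(x),\qquad \sum_iw_i\tilde\phi_j(z_i)\tilde\phi_l(z_i)=\delta_{jl}.\tag{2.2}$$

At the landmarks, the first equation is an $m\times m$ eigenproblem. Elsewhere it is the extrapolation formula. Our results hold for every choice of eigenvectors with this normalization.

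We measure the errors of the eigenvalues, of the extrapolated eigenfunctions, and of the eigenvectors at the landmarks:

$$\varepsilon_\lambda=\max_{j\le r}\Big|\frac{\tilde\lambda_j}{\lambda_j}-1\Big|,\qquad
\varepsilon_X^2=\min\frac1r\sum_{j\le r}\int(\tilde\phi_j-\phi_j)^2p,\qquad
\varepsilon_Z^2=\min\frac1r\sum_{j\le r}\sum_iw_i(\tilde\phi_j-\phi_j)(z_i)^2.$$

Each minimum is over orthonormal systems of true eigenfunctions $\phi_j$ with eigenvalues $\lambda_j$. All three errors are infinite if the rule has fewer than $r$ positive eigenvalues.

It is convenient to absorb the density by setting

$$v_i=\frac{w_i}{p(z_i)},\qquad\sigma=\sum_iv_i\delta_{z_i},\qquad\tilde\psi_j=\sqrt p\,\tilde\phi_j.$$

For a density-weighted rule, *all the masses $v_i$ are equal*. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for Lebesgue measure, and add a subscript for other measures. Put $f_\alpha=\langle f,\psi_\alpha\rangle$. Equations 2.1 and 2.2 give

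$$\tilde\lambda_j(\tilde\psi_j)_\alpha=\mu_{|\alpha|}\langle\tilde\psi_j,\psi_\alpha\rangle_\sigma,\qquad
\sum_\alpha\frac{(\tilde\psi_j)_\alpha(\tilde\psi_l)_\alpha}{\mu_{|\alpha|}}=\frac{\delta_{jl}}{\tilde\lambda_j}.\tag{2.3}$$

Finally, $V_s$ is the span of the $\psi_\alpha$ with $|\alpha|\le s$, and $P_s$ is the orthogonal projection onto it.

## 3 Sharp Thresholds

**3.1 Two Packing Constants.** We use the Fourier transform $\hat h(\xi)=\int h(t)e^{-i\xi\cdot t}dt$ and call its support the spectrum of $h$. A positive tempered measure $\tau$ is *$\rho$-exact* if

$$\int h\,d\tau=\int h\,dt$$

for every Schwartz function $h$ with spectrum in the open ball $|\xi|<2\rho$. Translations preserve this property. If $\tau$ is 1-exact, then $S\mapsto\rho^{-d}\tau(\rho S)$ is $\rho$-exact.

Let $\omega_d$ be the volume of the unit ball, and put $\kappa=\omega_d/(2\pi)^d$. Let $n(R)$ be the least number of support points that a 1-exact measure can have in $(0,R)^d$. Define

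$$\Delta^{\rm pos}=\frac{\kappa}{\sup_{R>0}n(R)/R^d},\qquad
\Delta^{\rm eq}=\kappa\sup\Big\{v:\text{ some measure }v\sum_i\delta_{t_i}\text{ is 1-exact}\Big\},$$

where the $t_i$ may repeat.

Let $\Delta^{\rm lat}$ be the greatest density of a lattice sphere packing. Let $\Delta^{\rm LP}$ be the bound of Cohn and Elkies (2003). It is the infimum of $\omega_df(0)/\int f$ over real even Schwartz functions with $\hat f\ge0$, $\int f>0$, and $f(\xi)\le0$ for $|\xi|\ge2$. The following comparison is proved in appendix A.

**Proposition 1.** *In every dimension,*
$$\Delta^{\rm lat}\le\Delta^{\rm eq}\le\Delta^{\rm pos}\le\Delta^{\rm LP}.$$
*Moreover, $n(R)/R^d\to\kappa/\Delta^{\rm pos}$ as $R\to\infty$.*

**3.2 Main Results.** In both theorems, $p$ and $k$ are the gaussians of section 2, and $d,a,b$ are fixed. The constant $c>0$ depends on these and on $\gamma$. The assertions hold for all sufficiently large $N$.

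**Theorem 1 (density weights).**

*(a) If $\gamma>\beta_d/\Delta^{\rm eq}$, some density-weighted rule with $m\le\gamma r$ has $\varepsilon_\lambda,\varepsilon_X,\varepsilon_Z\le e^{-cN}$.*

*(b) If $\gamma<\beta_d/\Delta^{\rm eq}$, every density-weighted rule with $m\le\gamma r$ has both $\max(\varepsilon_\lambda,\varepsilon_X)\ge c$ and $\varepsilon_Z\ge c$.*

**Theorem 2 (arbitrary positive weights).**

*(a) If $\gamma>1/\Delta^{\rm pos}$, some rule with $m\le\gamma r$ and $\sum_iw_i/p(z_i)=O(N^{d/2})$ has $\varepsilon_\lambda,\varepsilon_X,\varepsilon_Z\le e^{-cN}$.*

*(b) If $\gamma<1/\Delta^{\rm pos}$, every rule with $m\le\gamma r$ has $\varepsilon_Z\ge c$. If in addition $\sum_iw_i/p(z_i)\le e^{cN}$, it also has $\max(\varepsilon_\lambda,\varepsilon_X)\ge c$.*

Since $r$ is polynomial in $N$, the upper bounds make every one of the $r$ eigenfunctions exponentially accurate. The lower bounds hold even though the eigenfunction errors are only averages. Neither threshold depends on the bandwidths.

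The two ends of proposition 1 coincide in three known cases. They equal $1$ for $d=1$, $\pi^4/384$ for $d=8$ (Viazovska, 2017), and $\pi^{12}/12!$ for $d=24$ (Cohn, Kumar, Miller, Radchenko, & Viazovska, 2017). OpenAI (2026) gives the common value $\pi/(2\sqrt3)$ for $d=2$. This yields Table 1.

For large $d$, we have $\Delta^{\rm LP}\le2^{-(0.599-o(1))d}$ (Cohn & Zhao, 2014) and the Minkowski–Hlawka bound $\Delta^{\rm lat}\ge2^{-d}$. The threshold for density weights thus lies between $2^{(1.599-o(1))d}$ and $4^d$. In every dimension, the ratio of the two thresholds is $\beta_d\Delta^{\rm pos}/\Delta^{\rm eq}\ge\beta_d$.

The factor $\beta_d$ has a simple source. Near $x=\sqrt N u$, functions in $V_N$ contain frequencies up to $\sqrt N\rho(u)$, where

$$\rho(u)=(2-|u|^2)_+^{1/2}.$$

Free weights allow the number of landmarks per unit volume to follow $\rho(u)^d$. Equal masses force it to keep its central value throughout the ball $|u|<\sqrt2$. The two counts are

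$$d!\,\kappa\int\rho(u)^d\,du=1,\qquad d!\,\kappa\int_{|u|<\sqrt2}\rho(0)^d\,du=\beta_d.\tag{3.1}$$

The first identity holds because $\omega_d\int\rho^d$ is the volume $(2\pi)^d/d!$ of the ball of radius $\sqrt2$ in $\mathbb R^{2d}$.

## 4 Choosing the Landmarks and Weights

Fix a small $\eta>0$, and put

$$\rho_\eta(u)=(2+4\eta-|u|^2)_+^{1/2}+2\eta,\qquad D=\{x:|x|^2\le(2+4\eta)N\}.$$

**Algorithm 1: Landmarks for Density Weights**

1. Take a 1-exact measure $v\sum_i\delta_{t_i}$.
2. Use as landmarks the points $t_i/(\rho_\eta(0)\sqrt N)$ that lie in $D$.
3. Assign the density weights and solve equation 2.2.

**Algorithm 2: Landmarks with Positive Weights**

1. In a grid of side $\eta\sqrt N$, list the cubes $Q_j$ within distance $\eta\sqrt N$ of $D$. Let $Q_j'$ be the concentric open cube with side $1+\eta$ times as long.
2. Put $\varrho_j=\sqrt N\max_{x\in Q_j}\rho_\eta(x/\sqrt N)$. Take a $\varrho_j$-exact measure $\tau_j$ with the fewest support points in $Q_j'$.
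3. Use each such point $z$ as a landmark, with weight $p(z)\theta_j(z)\tau_j(\{z\})$, where $\theta_j(z)=\pi^{-d/2}\int_{Q_j}e^{-|z-x|^2}dx$.
4. Normalize the weights to sum to 1 and solve equation 2.2.

Both constructions become explicit if the exact measures are taken on the reciprocal of a good packing lattice (see appendix A). In the dimensions of Table 1, this loses nothing asymptotically. The analysis is in appendix B.

**Proposition 2.** *For fixed $\eta$ and large $N$, both algorithms have $\varepsilon_\lambda,\varepsilon_X,\varepsilon_Z\le e^{-cN}$ and $\sigma(\mathbb R^d)=O(N^{d/2})$. Up to a factor tending to 1 as $\eta\to0$, the quantity $\limsup_N m/r$ is at most $\beta_d/(\kappa v)$ for algorithm 1 and at most $1/\Delta^{\rm pos}$ for algorithm 2.*

Taking $\eta$ small and $\kappa v$ close to $\Delta^{\rm eq}$ proves part (a) of both theorems.

## 5 Lower Bounds

Let $G$ be the Gram matrix in $L^2(\sigma)$ of an orthonormal basis of $V_N$. The lower bounds pass through the trace-norm condition

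$$\|G-I\|_1=o(r).\tag{5.1}$$

This follows easily from $\varepsilon_Z\to0$. The error $\varepsilon_X$ is harder to use, because the landmarks could all lie in the small set where the extrapolated eigenfunctions are wrong. The next proposition, proved in appendix C, shows that landmarks in this set can be discarded.

**Proposition 3.** *Consider a sequence of rules with $N\to\infty$. Suppose that either*

*(a) $\varepsilon_Z\to0$, or*

*(b) $\varepsilon_\lambda\le1/2$, $\varepsilon_X\to0$, and $\sigma(\mathbb R^d)\le e^{o(N)}$.*

*Then equation 5.1 holds after some atoms of $\sigma$ are deleted, and none need be deleted in case (a). For density-weighted rules with $m=O(r)$, the last condition in (b) follows from the other two.*

Under equation 5.1, the magnified landmarks near almost every location converge along subsequences to an exact measure. This gives the following counts, proved in appendix D.

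**Proposition 4.** *Let a sequence of measures $\sigma=\sum_{i\le m}v_i\delta_{z_i}$, with $v_i>0$ and $N\to\infty$, satisfy equation 5.1.*

*(a) We have $\liminf m/r\ge1/\Delta^{\rm pos}$.*

*(b) If the masses within each measure are equal, then $\liminf m/r\ge\beta_d/\Delta^{\rm eq}$.*

*(c) If $v_i=1/(mp(z_i))$, then $\liminf N^{-1}\log m\ge4a$.*

Suppose that part (b) of either theorem failed for every $c>0$. There would be a sequence of rules with $N\to\infty$ and $m\le\gamma r$ to which proposition 3 applies. Deleting atoms does not increase $m$ and keeps equal masses equal. Proposition 4 then contradicts the choice of $\gamma$. This completes the proofs of theorems 1 and 2.

## 6 Discussion

**6.1 Relationship with Quadrature and Sampling.** For $d=1$, the value 1 in theorem 2 is the familiar efficiency of Gauss–Hermite quadrature. The phase-space count in equation 3.1 is a standard heuristic for pseudospectral grids (Bisseling & Kosloff, 1988). Kuperberg (2006), who credits Frolov, describes the equivalence between lattice cubature and lattice packing.

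Proposition 1 adapts the linear programming argument for designs (Delsarte, Goethals, & Seidel, 1977; Yudin, 1997; see also Salmon, 2026), and we claim no novelty for that idea. Exact measures with equal masses are what physicists call stealthy configurations. Cohen et al. (2026) study their extremal problem in dimensions 8 and 24.

Weak limits and density bounds in sampling theory go back to Beurling and to Landau (1967). Huang (2026) uses local band-limited limits of polynomial spaces to show that positive cubature on certain convex bodies needs excess nodes. Our contributions are the matching thresholds for the Nyström eigenproblem, the cost of tying the weights to the density, and the passage from extrapolated eigenfunctions to landmark geometry in proposition 3.

**6.2 Other Weighting Schemes.** The original Nyström method has $w_i=1/m$. By propositions 3(a) and 4(c), it needs $m\ge\exp(cr^{1/d})$ landmarks to achieve $\varepsilon_Z\to0$, however they are chosen. Density weighting reduces this to $O(r)$, which supports the advantage that Zhang and Kwok (2009) observed.

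Their practical algorithm uses $k$-means cluster sizes in place of the values $p(z_i)$. It is subject to theorem 2, but theorem 1 does not apply to it.

**6.3 Scope.** The results concern the population eigenproblem with $d$ fixed and $r\to\infty$. The error level $c$ in the lower bounds comes from a compactness argument and may be very small when $d$ is large. There is therefore no conflict with dimension-free $O(r/\delta^2)$ sparsification bounds at a fixed accuracy $\delta$.

## 7 Conclusion

For a gaussian kernel and isotropic gaussian data, the number of landmarks needed per eigenpair has a sharp threshold governed by a packing constant. Density weights are far better than equal weights, but they need at least $\beta_d$ times as many landmarks as the best positive weights. In dimensions 1, 8, and 24, the densest lattices are asymptotically optimal among all density-weighted landmark sets.

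It remains to evaluate $\Delta^{\rm eq}$ and $\Delta^{\rm pos}$ in other dimensions and to decide whether they can differ. Thresholds for other densities and for the normalized cut are also not settled here.

## Appendix A: Proof of Proposition 1

Throughout the appendixes, fix a Schwartz function $\chi\ge0$ with $\chi(0)>0$, $\int\chi^2=1$, and spectrum in the open unit ball. Put $\chi_\epsilon(t)=\epsilon^{d/2}\chi(\epsilon t)$.

**Lemma 1.** *Uniformly over 1-exact measures $\tau$, unit cubes have bounded measure, and $\tau(S)/\operatorname{vol}S\to1$ as the size of a ball or cube $S$ tends to infinity.*

**Proof.** For every $s$, exactness gives

$$\int\chi(t-s)^2d\tau(t)=1,\qquad\int|t-s|^2\chi(t-s)^2d\tau(t)=C.$$

The first identity bounds the measure of unit cubes. Let $S^+$ and $S^-$ be $S$ enlarged and shrunk by a distance $L$. Integrating over $s$ in these sets gives

$$\tau(S)\int_{|t|<L}\chi^2\le\operatorname{vol}S^+,\qquad\tau(S)\ge(1-C/L^2)\operatorname{vol}S^-.$$

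Take $L$ to be the square root of the diameter of $S$. ∎

A cube of side $R'$ contains $\lfloor R'/R\rfloor^d$ disjoint open cubes of side $R$. Hence $n(R')\ge\lfloor R'/R\rfloor^dn(R)$, and $n(R)/R^d$ converges to its supremum.

*First inequality.* Take a lattice with minimum distance 2 and packing density $\Delta^{\rm lat}$. Its reciprocal lattice $\Lambda$, the dual scaled by $2\pi$, has covolume $v=\Delta^{\rm lat}/\kappa$. By Poisson summation, $v\sum_{t\in\Lambda}\delta_t$ is 1-exact.

*Second inequality.* If $v\sum\delta_{t_i}$ is 1-exact, lemma 1 gives $n(R)\le(1+o(1))R^d/v$. Thus $\kappa v\le\Delta^{\rm pos}$.

*Third inequality.* Let $f$ be admissible for $\Delta^{\rm LP}$, let $\tau$ be 1-exact, and fix $0<\epsilon<1$. Put

$$\Phi(t)=\int f\Big(\frac{\xi}{1-\epsilon}\Big)e^{i\xi\cdot t}d\xi\ge0,\qquad d\nu(t)=\chi_\epsilon(t-s)\,d\tau(t).$$

Exactness gives $|\hat\nu|=|\hat\chi_\epsilon|$ for $|\xi|<2(1-\epsilon)$. Outside that ball $f(\xi/(1-\epsilon))\le0$, and everywhere $f\le f(0)$. Therefore

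$$\Phi(0)\sum_t\tau(\{t\})^2\chi_\epsilon(t-s)^2\le\iint\Phi(t-t')\,d\nu(t)\,d\nu(t')=\int f\Big(\frac{\xi}{1-\epsilon}\Big)|\hat\nu(\xi)|^2d\xi\le(2\pi)^df(0).$$

Integrate over $s$ within distance $\sqrt R$ of $Q=(0,R)^d$. Uniformly in $\tau$,

$$\sum_{t\in Q}\tau(\{t\})^2\le(1+o(1))R^d\,\frac{(2\pi)^df(0)}{(1-\epsilon)^d\int f}.$$

If $\tau$ has $n(R)$ support points in $Q$, the left side is at least $\tau(Q)^2/n(R)=(1+o(1))R^{2d}/n(R)$. Letting $R\to\infty$ and then $\epsilon\to0$ gives $\Delta^{\rm pos}\le\omega_df(0)/\int f$. ∎

## Appendix B: Proof of Proposition 2

A number is *negligible* if it is $O(e^{-cN})$ for some $c>0$, with constants that may depend on fixed parameters such as $\eta$. A function is negligible if its $L^2$ and supremum norms are. Multiplication by $e^{o(N)}$ preserves negligibility.

Define the gaussian wave packets and their energies by

$$g_{x,\xi}(y)=\pi^{-d/4}e^{-|y-x|^2/2}e^{i\xi\cdot(y-x)},\qquad E=\tfrac12(|x|^2+|\xi|^2).$$

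We use two standard identities (Folland, 1989, chapter 1):

$$\sum_{|\alpha|=\ell}|\langle g_{x,\xi},\psi_\alpha\rangle|^2=e^{-E}\frac{E^\ell}{\ell!},\qquad f=(2\pi)^{-d}\iint\langle f,g_{x,\xi}\rangle g_{x,\xi}\,dx\,d\xi.\tag{B.1}$$

For a fixed Schwartz function $F$, write

$$F_x(y)=N^{d/4}F(\sqrt N(y-x))\,e^{-|y-x|^2/2}.$$

**Lemma 2.** *Fix $0<s<s'$, and let $f\in V_{sN}$ have unit norm. The following bounds are uniform in $f$, $x$, and $\xi$.*

*(i) If $E\le sN$, then $\sum_{|\alpha|>s'N}(1+|\alpha|)\,|\langle g_{x,\xi},\psi_\alpha\rangle|$ is negligible.*

*(ii) The same holds with $F_x$ in place of $g_{x,\xi}$ if $F$ has spectrum in $|\xi|\le\varrho$ and $|x|^2/N+\varrho^2\le2s$.*

*(iii) If $E\ge s'N$, then $|\langle f,g_{x,\xi}\rangle|\le e^{-cE}$.*

*(iv) We have $|f(x)|\le CN^{d/4}$ everywhere, and $|f(x)|\le Ce^{-c|x|^2}$ if $|x|^2\ge2s'N$.*

**Proof.** By Chernoff's bounds, a Poisson variable of mean $E$ takes a value $\ell\ge(s'/s)E$ with probability at most $e^{-c\ell}$. It is at most $(s/s')E$ with probability at most $e^{-cE}$. Together with equation B.1, these facts give (i) and (iii).

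Fourier inversion writes $F_x$ as an integral of the packets $g_{x,\sqrt N\xi}$, $|\xi|\le\varrho$, with total coefficient $O(N^{d/4})$. This gives (ii).

Fourier inversion also gives $|f(x)|\le C\int|\langle f,g_{x,\xi}\rangle|\,d\xi$, and the integrand has bounded $L^2(d\xi)$ norm by Plancherel's theorem. For (iv), use the Cauchy–Schwarz inequality where $E<s'N$ and (iii) elsewhere. ∎

*Step 1: Local accuracy.* Let $f\in V_{(1+\eta)N}$ have unit norm, and let $\tau$ be $\sqrt N\rho_\eta(x/\sqrt N)$-exact. Put $h=fg_{x,0}$, so that $|\hat h(\xi)|=|\langle f,g_{x,\xi}\rangle|$. Let $\varrho=(2+4\eta-|x|^2/N)_+^{1/2}$.

Split $h=h_1+h_2$ with a smooth frequency cutoff that equals 1 for $|\xi|\le\varrho\sqrt N$ and vanishes for $|\xi|\ge(\varrho+\eta)\sqrt N$. Exactness gives $\|h_1\|_\tau=\|h_1\|$. By lemma 2(iii), $h_2$ has negligible norm in the Sobolev space $H^d$. For large $N$ the measure $\tau$ is 1-exact, so lemma 1 and the Sobolev inequality on unit cubes make $\|h_2\|_\tau$ negligible. Hence

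$$\int|f|^2g_{x,0}^2\,(d\tau-dy)\quad\text{is negligible, uniformly in }f,x,\tau.\tag{B.2}$$

*Step 2: Global accuracy.* Use the cubes of algorithm 2 in both cases. For algorithm 1, let every $\tau_j$ be the $\rho_\eta(0)\sqrt N$-exact dilate $\tau$ of the given measure. Integrate equation B.2 over $x\in Q_j$ and sum over the boundedly many $j$.

We have $0\le\sum\theta_j\le1$, and $1-\sum\theta_j$ is negligible on $D$. Outside $D$, lemmas 1 and 2(iv) make the integrals of $|f|^2$ negligible. It follows that

$$\sum_j\int|f|^2\theta_j\,d\tau_j-1\quad\text{is negligible.}$$

For algorithm 1, these same facts allow us to replace $\sum\theta_j\tau_j$ by $\sigma_0=\tau|_D$. For algorithm 2, the gaussian decay of $\theta_j$ outside $Q_j'$ allows us to replace it by $\sigma_0=\sum\theta_j\tau_j|_{Q_j'}$. In both cases $\sigma_0(\mathbb R^d)=O(N^{d/2})$ by lemma 1.

The Hermite coefficients of the gaussian $\sqrt p$ decay geometrically, so $\int p\,d\sigma_0-1$ is negligible. The measure of the normalized rule is $\sigma=\sigma_0/\int p\,d\sigma_0$, and it therefore has the same accuracy.

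Put $\pi_\alpha=\max(1,B^{N-|\alpha|})$ and $\|f\|_*^2=\sum\pi_\alpha|f_\alpha|^2$. If $\|f\|_*\le1$, then $f-P_{(1+\eta)N}f$ is negligible. By polarization, there is a negligible $\delta$ such that

$$|\langle f,h\rangle_\sigma-\langle f,h\rangle|\le\delta\|f\|_*\|h\|_*\tag{B.3}$$

whenever both norms are finite.

*Step 3: Eigenvalues.* By equation 2.1, the $\tilde\lambda_j$ and the $\lambda_j$ are the max-min values of $\|f\|_\sigma^2$ and $\|f\|^2$ on the sphere $\sum|f_\alpha|^2/\mu_{|\alpha|}=1$. On that sphere, $\|f\|_*^2\le\|f\|^2+\mu_N$. Thus, for $j\le r$,

$$|\tilde\lambda_j-\lambda_j|\le\delta(\lambda_j+\mu_N)\le2\delta\lambda_j.$$

*Step 4: Eigenfunctions.* Let $f=\tilde\psi_j$, where $\lambda_j=\mu_\ell$ and $\ell\le N$. Equation 2.3 gives $\|f\|_*^2\le\|f\|^2+2$. Since $\|f\|_\sigma=1$, equation B.3 then gives $\|f\|_*\le2$.

Put $e_\alpha=\langle f,\psi_\alpha\rangle_\sigma-f_\alpha$. By duality in equation B.3, $\sum e_\alpha^2/\pi_\alpha\le4\delta^2$. By equation 2.3, $(\tilde\lambda_j-\mu_{|\alpha|})f_\alpha=\mu_{|\alpha|}e_\alpha$. For $|\alpha|\ne\ell$, step 3 and the geometric spacing of the eigenvalues give

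$$|\tilde\lambda_j-\mu_{|\alpha|}|\ge c\max(\mu_N,\mu_{|\alpha|})=c\,\mu_{|\alpha|}\pi_\alpha.$$

Hence $\sum_{|\alpha|\ne\ell}\pi_\alpha f_\alpha^2=O(\delta^2)$.

Each $\tilde\psi_j$ is thus within $O(\delta)$, in $\|\cdot\|_*$, of its projection onto the correct eigenspace. By equation B.3, the Gram matrix of these projections is entrywise within $O(\delta)$ of the identity. Symmetric orthonormalization within each eigenspace moves them by $O(r\delta)$. Since $2\|\cdot\|_*$ dominates both $\|\cdot\|$ and $\|\cdot\|_\sigma$, the errors $\varepsilon_X$ and $\varepsilon_Z$ are negligible.

*Step 5: Counting.* For algorithm 1, lemma 1 gives

$$m=(1+o(1))\,(\rho_\eta(0)\sqrt N)^d\operatorname{vol}(D)/v.$$

For algorithm 2, the definition of $\Delta^{\rm pos}$ gives $m\le(\kappa/\Delta^{\rm pos})\sum_j\varrho_j^d\operatorname{vol}Q_j'$. After division by $N^d$, the last sum is a Riemann sum that tends to $\int\rho^d$ as $\eta\to0$. Equation 3.1 gives both bounds. ∎

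## Appendix C: Proof of Proposition 3

Choose an eigenbasis attaining the relevant error, and put $\psi_j=\sqrt p\,\phi_j$. Write $\Psi=(\psi_1,\dots,\psi_r)$ and $\tilde\Psi=(\tilde\psi_1,\dots,\tilde\psi_r)$. Let $Y$ and $\tilde Y$ be the matrices with rows $\sqrt{v_i}\,\Psi(z_i)$ and $\sqrt{v_i}\,\tilde\Psi(z_i)$, except that the rows of $Y$ at deleted atoms are set to zero. Then $G=Y^\top Y$ and $I=\tilde Y^\top\tilde Y$, so

$$\|G-I\|_1\le2\sqrt r\,\|Y-\tilde Y\|_F+\|Y-\tilde Y\|_F^2.$$

In case (a), $\|Y-\tilde Y\|_F^2=r\varepsilon_Z^2$ without deletions, and we are done.

In case (b), fix $0<\eta<1/10$. We find deletions with $\|Y-\tilde Y\|_F^2\le C\eta r$ for large $N$, where $C$ does not depend on $\eta$. Letting $\eta\to0$ slowly then proves the claim. Equation 2.3 and $\varepsilon_\lambda\le1/2$ give

$$\sum_\alpha B^{N-|\alpha|}(\tilde\Psi\mathbf a)_\alpha^2\le2|\mathbf a|^2\qquad(\mathbf a\in\mathbb R^r).\tag{C.1}$$

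*Step 1: Most locations are good.* The number $|\Psi(y)|$ is the largest value of $|f(y)|$ over unit $f\in V_N$. By lemma 2(iv), $|\Psi|^2\le CN^{d/2}$, and the integral of $|\Psi|^2$ over $|y|>(\sqrt2+\eta)\sqrt N$ is negligible.

On the ball $|y|\le(\sqrt2-\eta)\sqrt N$ we also have $|\Psi(y)|^2\ge c_\eta N^{d/2}$. To see this, test with $P_NF_y$, where $F=\chi_\epsilon$ and $\epsilon$ is small, and use lemma 2(ii).

Divide space into cubic cells of side $N^{-1/2}$. For $e=\tilde\psi_j-\psi_j$, the Sobolev inequality and the derivative formula for Hermite functions give

$$\sum_{\rm cells}\sup_{\rm cell}|e|^2\le CN^{d/2}\sum_\alpha(1+|\alpha|/N)^de_\alpha^2\le CN^{d/2}\big(\|e\|^2+e^{-cN}\big).$$

The last step uses equation C.1 for the terms with $|\alpha|>2N$.

Call a cell good if it lies in the ball $|y|\le(\sqrt2-\eta)\sqrt N$ and $|\tilde\Psi-\Psi|\le\eta|\Psi|/2$ throughout it. Summing the last display over $j$ shows that only $o(N^d)$ cells inside this ball are not good.

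Let $S$ be the union of the good cells, and delete the atoms outside $S$. On $S$ we have $|\tilde\Psi-\Psi|\le\eta|\tilde\Psi|$. Since $\int|\tilde\Psi|^2d\sigma=r$,

$$\|Y-\tilde Y\|_F^2\le\eta^2r+\int_{S^c}|\tilde\Psi|^2d\sigma.\tag{C.2}$$

*Step 2: A multiplier that detects $S^c$.* Let $h=\chi_{\eta/2}^2$, and choose $L$ with $\int_{|t|>L}h\le\eta$. Let $S_0$ consist of the points farther than $L/\sqrt N$ from $S^c$, and put

$$q=1-\mathbf 1_{S_0}*\big(N^{d/2}h(\sqrt N\,\cdot)\big).$$

Then $0\le q\le1$, and $q\ge1/2$ on $S^c$. Also, $q\le\eta$ at distance more than $2L/\sqrt N$ from $S^c$. Within the ball of radius $(\sqrt2+\eta)\sqrt N$, the remaining points have volume at most $(C\eta+o(1))N^{d/2}$. Hence $\int q^2|\Psi|^2\le C\eta r$. Since $\varepsilon_X\to0$,

$$\int q^2|\tilde\Psi|^2dy\le C\eta r.\tag{C.3}$$

Put $P=P_{(1+5\eta)N}$, and let $f=\tilde\Psi\mathbf a$ with $|\mathbf a|$ and $\|f\|$ bounded. We claim that $f-Pf$ and $qf-P(qf)$ are uniformly negligible.

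By equation C.1, both $f-Pf$ and $f-P_{(1+\eta)N}f$ are negligible. Expand $P_{(1+\eta)N}f$ by equation B.1. The packets with $E>(1+2\eta)N$ contribute a negligible function, by lemma 2(iii). The function $q$ is a superposition of exponentials with frequencies at most $\eta\sqrt N$ and polynomially bounded total coefficient. Multiplication by $q$ therefore turns the other packets into packets with $E\le(1+4\eta)N$. By lemma 2(i), $qf$ differs from an element of the range of $P$ by a negligible function. The claim follows, since $P$ preserves negligibility by lemma 2(iv).

*Step 3: Transfer to the landmarks.* Since $\varepsilon_X\to0$, there is a subspace $A_0\subset\mathbb R^r$ of codimension $o(r)$ on which $\|(\tilde\Psi-\Psi)\mathbf a\|\le|\mathbf a|/2$. By step 2, $\|P\tilde\Psi\mathbf a\|\ge|\mathbf a|/3$ on $A_0$. So $P\tilde\Psi A_0$ has codimension at most $C\eta r$ in $V_{(1+5\eta)N}$. Consequently,

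$$A_1=\{\mathbf a\in A_0:\ P(q\tilde\Psi\mathbf a)\in P\tilde\Psi A_0\}$$

has codimension at most $C\eta r$ in $\mathbb R^r$.

For a unit vector $\mathbf a\in A_1$, choose $\mathbf b\in A_0$ with $P(q\tilde\Psi\mathbf a)=P\tilde\Psi\mathbf b$. Then $|\mathbf b|\le3\|q\tilde\Psi\mathbf a\|\le5$, and step 2 shows that $q\tilde\Psi\mathbf a-\tilde\Psi\mathbf b$ is negligible. The $\tilde\psi_j$ are orthonormal in $L^2(\sigma)$, and $\sigma(\mathbb R^d)\le e^{o(N)}$. Therefore

$$\|q\tilde\Psi\mathbf a\|_\sigma\le|\mathbf b|+O(e^{-cN})\le3\|q\tilde\Psi\mathbf a\|+O(e^{-cN}).$$

For unit vectors orthogonal to $A_1$, use $\|q\tilde\Psi\mathbf a\|_\sigma\le1$. Summing squares over an orthonormal basis adapted to $A_1$ and applying equation C.3 gives $\int q^2|\tilde\Psi|^2d\sigma\le C\eta r$. Since $q\ge1/2$ on $S^c$, equation C.2 gives the required bound.

*Step 4: Density-weighted rules have small total mass.* Since $\varepsilon_X\to0$, there are indices $j$ with $\lambda_j\ge e^{-o(N)}$ and $\|\tilde\psi_j-\psi_j\|\le1/2$. Indeed, for each fixed $\eta$, the eigenfunctions with $|\alpha|\le\eta N$ make up a positive fraction of all $r$.

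For such $j$, equation 2.3 gives

$$\|\psi_j\|_\sigma\ge\langle\tilde\psi_j,\psi_j\rangle_\sigma=(\tilde\lambda_j/\lambda_j)\langle\tilde\psi_j,\psi_j\rangle\ge1/4.$$

As the weights sum to 1, some landmark $z$ has $|\phi_j(z)|\ge1/4$. On the other hand, equation 1.1 gives

$$|\phi_j(z)|\le\lambda_j^{-1}\Big(\int k(z,y)^2p(y)\,dy\Big)^{1/2}\le C\lambda_j^{-1}e^{-c|z|^2}.$$

Hence $|z|^2=o(N)$, and $\sigma(\mathbb R^d)=m/\sum_ip(z_i)\le m/p(z)\le e^{o(N)}$. ∎

## Appendix D: Proof of Proposition 4

Magnify $\sigma$ around the point $x=\sqrt Nu$ by setting

$$\tau_{N,u}=N^{d/2}\sum_iv_i\,\delta_{\sqrt N(z_i-x)}.$$

Limits of measures below are vague limits, that is, limits against continuous functions of compact support.

**Lemma 3.** *Under equation 5.1, there is a subsequence with the following property. For almost every $u$ with $|u|<\sqrt2$, the measures $\tau_{N,u}$ are bounded on each compact set, and all their limit points are $\rho(u)$-exact.*

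**Proof.** Regard $A=G-I$ as an operator on $V_N$, extended by zero to $L^2$. For Schwartz functions $F$ and $H$, expand $A$ in eigenvectors and apply the Cauchy–Schwarz and Young inequalities. This gives

$$\int|\langle AF_x,H_x\rangle|\,dx\le\|A\|_1\|F_0\|_{L^1}\|H_0\|_{L^1}\le CN^{-d/2}\|A\|_1.$$

In the variable $u$, the integral is $O(N^{-d}\|A\|_1)=o(1)$.

Consider the countable family of functions $\chi_\epsilon(t-s)e^{i\zeta\cdot t}$ with rational $\epsilon,s,\zeta$, together with their products with each coordinate $t_l$. Pass to a subsequence along which $\langle AF_x,H_x\rangle\to0$ for almost every $u$ and all $F,H$ in this family. Fix such a $u$ with $|u|<\sqrt2$.

Take two of the functions $\chi_\epsilon(t-s)e^{i\zeta\cdot t}$ with $|\zeta|+\epsilon<\rho(u)$, and call them $F$ and $H$. Put $f=P_{N-1}F_x$ and $h=P_{N-1}H_x$. By lemma 2(ii), $f-F_x$ and $h-H_x$ are negligible. Since $A$ has operator norm $o(r)$,

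$$\langle f,h\rangle_\sigma=\langle f,h\rangle+\langle Af,h\rangle\to\langle F,H\rangle.$$

The function $\sqrt N(y_l-x_l)f(y)$ belongs to $V_N$. By lemma 2(ii) and the Hermite recurrence, its $L^2$ distance from $(t_lF)_x$ is negligible. So its $L^2(\sigma)$ norm converges to $\|t_lF\|$.

The rescaled functions $f^{(N)}(t)=N^{-d/4}f(x+t/\sqrt N)$ converge to $F$ locally uniformly. We have shown that

$$\int f^{(N)}\overline{h^{(N)}}\,d\tau_{N,u}\to\langle F,H\rangle,\qquad\int(1+|t|^2)|f^{(N)}|^2d\tau_{N,u}=O(1),$$

and the second bound also holds for $h^{(N)}$. Varying $s$ in that bound shows that the measures are bounded on compact sets. The same bound makes the tails of the first integral uniformly small. Every limit point $\tau$ therefore satisfies $\int F\bar H\,d\tau=\langle F,H\rangle$.

Choosing $H=\bar F$ gives

$$\int\chi_\epsilon(t-s)^2e^{2i\zeta\cdot t}\,(d\tau-dt)=0.$$

The case $\zeta=0$ shows that $\tau$ is uniformly bounded on unit cubes, and hence tempered. By continuity, the identity holds for all real $s$ and all $|\zeta|<\rho(u)-\epsilon$.

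Take Fourier transforms in $s$. The transform of $\chi_\epsilon^2$ is nonzero near the origin, so the transform of $\tau-dt$ vanishes near $-2\zeta$. Letting $\epsilon\to0$ shows that it vanishes on $|\xi|<2\rho(u)$. ∎

For each part of the proposition, first pass to a subsequence attaining the lower limit, and then apply lemma 3. Call $u$ typical if it satisfies the conclusion of that lemma.

*Part (a).* For fixed $R$,

$$\frac{mR^d}{N^d}=\int\#\{i:\sqrt N(z_i-\sqrt Nu)\in(0,R)^d\}\,du.$$

The number of support points in an open set is lower semicontinuous under vague convergence. For typical $u$, the lower limit of the integrand is therefore at least $n(\rho(u)R)$. Apply Fatou's lemma, first in $N$ and then in $R$. Proposition 1 and equation 3.1 give

$$\liminf\frac m{N^d}\ge\frac{\kappa}{\Delta^{\rm pos}}\int\rho(u)^d\,du=\frac1{d!\,\Delta^{\rm pos}}.$$

*Part (b).* Let $\bar v_N$ be the common value of $N^{d/2}v_i$. Pass to a further subsequence with $\bar v_N\to\bar v\in[0,\infty]$.

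If $\bar v=\infty$, local boundedness forces $\tau_{N,u}\to0$ for typical $u$. This is impossible, since the zero measure is not exact. If $0<\bar v<\infty$, every limit point has the form $\bar v\sum\delta_{t_i}$ and is $\rho(u)$-exact. Dilating it gives $\kappa\bar v\rho(u)^d\le\Delta^{\rm eq}$. Letting $u\to0$ through typical points, we obtain in all cases

$$\bar v\le\frac{\Delta^{\rm eq}}{\kappa\,\rho(0)^d}.\tag{D.1}$$

Next, for every $\epsilon>0$,

$$\frac{m\bar v_N}{N^d}=\int\Big(\int\chi_\epsilon^2\,d\tau_{N,u}\Big)du.$$

For typical $u$ with $\rho(u)>\epsilon$, exactness of the limit points shows that the inner integral has lower limit at least 1. Fatou's lemma and $\epsilon\to0$ give

$$\liminf m\bar v_N/N^d\ge\operatorname{vol}\{|u|<\sqrt2\}.$$

Together with equations D.1 and 3.1, this yields $\liminf m/r\ge\beta_d/\Delta^{\rm eq}$.

*Part (c).* Fix a typical $u$. The measures $\tau_{N,u}$ are locally bounded and have a nonzero limit point. Along a further subsequence, there is thus a landmark with $|z_i-\sqrt Nu|=O(N^{-1/2})$ and $v_i=O(N^{-d/2})$. For this landmark,

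$$1/m=v_ip(z_i)\le Ce^{-2aN|u|^2}.$$

Let $|u|\to\sqrt2$. ∎
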